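\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathbb Y}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\bf Natural exponential families with algebraic variance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract} The Bayesian approach to cubic natural exponential families (NEFs) rests on a transformation of variance functions, whose result need not be a variance function. We give a necessary and sufficient condition for an algebraic function of one variable to be, up to a positive factor, the variance function of a NEF. Some power of the candidate Laplace transform must be holomorphic in its vertical strip, satisfy the ridge inequality there, and meet certain asymptotic conditions at the boundary of the strip. Neither steepness nor infinite divisibility is assumed. The algebraic class is stable under the action of the linear group and contains Letac's Grand Babel class. We deduce that the J{\o}rgensen set of a non-lattice NEF with algebraic variance function coincides, outside a bounded set, with a half-line or an arithmetic progression. As an example, for rational $p$, a positive multiple of $(1+m^2)^p$ is a variance function if and only if $p\in\{0,\frac12,\frac34,\frac56,\dots\}$ or $p\ge1$.

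\medskip
\noindent{\it Keywords:} natural exponential family, variance function, J{\o}rgensen set, ridge function, algebraic curve.}

\section{Introduction and preliminaries}

We begin with the notions needed to state the problem, in the notation of \cite{L92}. For a positive Radon measure $\mu$ on $\R$, put
$$L_\mu(\theta)=\int e^{\theta x}\mu(dx),\qquad k_\mu=\log L_\mu,$$
and let $\Theta(\mu)$ be the interior of the set where $L_\mu$ is finite. Suppose that $\Theta(\mu)$ is not empty and that $\mu$ is not concentrated at one point. The probabilities $e^{\theta x-k_\mu(\theta)}\mu(dx)$, $\theta\in\Theta(\mu)$, form the natural exponential family (NEF) $F(\mu)$. Its variance function is defined by $k_\mu''=V_{F(\mu)}(k_\mu')$, and its restriction to any open interval determines the family. The J{\o}rgensen set $\Lambda(\mu)$ consists of the $\lambda>0$ for which $L_\mu^\lambda$ is the Laplace transform of a positive measure $\mu_\lambda$. The family $F(\mu_\lambda)$ has variance function $\lambda V_{F(\mu)}(m/\lambda)$, which a change of scale turns into $V_{F(\mu)}(m)/\lambda$.

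Conversely, let $V$ be positive and analytic on an open interval. Let $k$ be a real solution of
$$k''=V(k'),$$
continued analytically to the largest possible real interval $\Theta=(\theta_-,\theta_+)$, and put $S=\Theta+i\R$. Then $V/\lambda$ is the restriction of a variance function exactly when $e^{\lambda k}=L_\mu$ for some positive measure $\mu$. In that case $\Theta(\mu)=\Theta$, because a finite end of $\Theta(\mu)$ is a singular point of $L_\mu$. If this happens for some $\lambda>0$, we call $V$ a {\it unit variance function}. These are the variance functions of the exponential dispersion models \cite{J}.

To recognize them is the basic problem in the classification of NEFs. It was solved for polynomials of degree at most two by Morris \cite{Mo}, for degree three by Letac and Mora \cite{LM}, and for power functions (see \cite{BE86,J}). Absolute monotonicity gives a sufficient condition \cite{B87}; see \cite{B26} for recent work on this class. Bar-Lev, Bshouty and Enis \cite{BBE91,BBE92} obtained necessary conditions by continuing the mean to complex values of $\theta$. They showed that these suffice for certain polynomials, and Chen \cite{Ch} settled a conjecture of theirs. Letac \cite{L92} introduced the Grand Babel class $P\Delta+Q\sqrt\Delta$, where $P,Q,\Delta$ are polynomials of degrees at most $1,2,2$. To our knowledge only parts of it have been described, such as the Seshadri class \cite{K}. Square roots of even quartics are studied in \cite{L16}. In another literature, De Angelis \cite{DA}, Bergweiler and Eremenko \cite{BEr}, and Michelen and Sahasrabudhe \cite{MS} determined the polynomials whose high powers have positive, or nonnegative, coefficients. That is the same problem for families carried by a finite set of integers, whose variance functions are also algebraic.

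The question arises as well in the Bayesian theory. Hamza and Hassairi \cite{HH} characterize the cubic NEFs by means of priors which are conjugate to a transformed family $F^\beta=T_{-\beta}(F)$, where
$$T_\beta V(m)=(1+\beta m)^3\,V\Big(\frac m{1+\beta m}\Big).$$
To use these priors one must know that $F^\beta$ exists, and this is not automatic. For the Poisson family and $\beta>0$, one obtains $m(1-\beta m)^2$ on $(0,1/\beta)$, which is not in the list of \cite{LM}. The same difficulty occurs for the reciprocal $m^3V(1/m)$. Beyond degree three these transformations do not preserve polynomials, but they do preserve algebraic functions.

The present paper characterizes all algebraic unit variance functions. We first use the Riemann surface of $V$ to describe $k$ near the boundary of $S$. We then state six conditions. The first two are analytic continuation and the classical ridge inequality $|L(u+iy)|\le L(u)$ (see \cite{Lu}) in its strict form, and the other four are asymptotic. We prove that they are necessary for $L=e^k$ to be a Laplace transform, and sufficient for all high integer powers of $L$ to be Laplace transforms. This gives the characterization, Theorem \ref{main}. It is a criterion and not a finite list, and it does not locate the smallest power that works. We then draw consequences for J{\o}rgensen sets and for the families $F^\beta$, and we end with an example.

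The proof uses the saddlepoint method \cite{Da}, made uniform over the whole support. The idea of deducing positivity of high powers from the ridge inequality and conditions at the ends is that of \cite{DA,BEr,MS}. The role of indecomposable indices at a finite end of a lattice support was found in \cite{MS}.

\section{Main results}

Throughout, $V$ is algebraic, $L=e^k$ and $\zeta=u+iy$. The letters $c,C$ denote positive constants which may change from line to line. Whatever is said of $\theta_+$ applies to $\theta_-$ after replacing $k(\theta)$ by $k(-\theta)$. Our first condition is the following.

\begin{itemize}
\item[(C1)] $k''>0$ on $\Theta$, $L$ extends holomorphically to $S$, and $|L(u+iy)|\le L(u)$ there.
\end{itemize}
Under (C1), $m=L'/L$ is meromorphic on $S$. We write
$$U=\log|L|,\qquad \varphi_u(y)=\frac{|L(u+iy)|}{L(u)},\qquad \sigma=\sqrt{k''(u)},$$
so that $\partial_uU=\Re m$ and $\partial_yU=-\Im m$.

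We say that $L$ is {\it periodic} if $m$ has a nonzero imaginary period. After an affine transformation of the mean, we then assume that the imaginary periods of $m$ form $2\pi i\Z$ and that $L(\zeta+2\pi i)=L(\zeta)$. We put $\Y=\R/2\pi\Z$ and $y_\infty=\pi$ in this case, and $\Y=\R$ and $y_\infty=\infty$ in the {\it aperiodic} case.

\begin{prop}\label{geom}
Assume {\rm(C1)}.

i) Let $\theta_+<\infty$. Near each point $b$ of the line $\Re\zeta=\theta_+$, $m$ is a meromorphic function of $(b-\zeta)^{1/q}$ for some integer $q\ge1$. The points $b$ where $m$ is not holomorphic, called singular, are finite in number modulo periods, and $\theta_+$ is one of them.

ii) Let $\theta_+=\infty$. If $L$ is periodic, then for $u$ large
\begin{equation}\label{laurent}
k(\zeta)=a\zeta+\sum_{j\ge j_0}a_je^{-j\zeta},\qquad a\in\Z,\ a_j\in\R.
\end{equation}
If $L$ is aperiodic, there are a real $a$ and a rational $\alpha\le3$, $\alpha\ne1$, such that, as $\zeta\to\infty$ in a right half-plane,
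\begin{equation}\label{power}
k''(\zeta)\sim c\,\zeta^{\alpha-2},\qquad m(\zeta)-a\sim\frac{c\,\zeta^{\alpha-1}}{\alpha-1}.
\end{equation}

iii) Let $L$ be aperiodic. For $u$ in any bounded interval and $y$ large, $k$ continues holomorphically as $G(w)+c_1\log w$, with $G$ meromorphic at $0$ and $c_1\in\mathbb C$, and its derivatives are meromorphic functions of $w$. Here either
\begin{equation}\label{w}
w=e^{\gamma\zeta}\ \ (\Im\gamma>0),\qquad\text{or}\qquad w=\zeta^{-1/q}E\Big(\frac1\zeta,\frac{\log\zeta}\zeta\Big),
\end{equation}
with $E$ holomorphic near $(0,0)$ and $E(0,0)=1$.
\end{prop}

\begin{proof}
Let $X$ be the compact Riemann surface of $V$, let $\mathsf m,\mathsf v$ be the two coordinate functions on it, and let $\omega=d\mathsf m/\mathsf v$. The pair $(m,m')$ lifts to a holomorphic map $\Psi:S\to X$ with $\Psi^*\omega=d\zeta$. Let $X'$ be $X$ without the poles of $\omega$, with the length metric $|\omega|$. Its closed bounded sets are compact and have finite area, and $\Psi$ is a local isometry into $X'$. We use the usual local normal forms of a meromorphic differential (see \cite{St}).

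Being Lipschitz, $\Psi$ extends continuously to $\overline S$. Given a boundary point $b$, choose a coordinate $w$ centred at $\Psi(b)$ with $\omega=-d(w^q)$. Then $(w\circ\Psi)^q=b-\zeta$. This gives the expansion in i) and shows that singular points are isolated. Their finiteness follows by compactness in the periodic case, and from iii) otherwise. The point $\theta_+$ is singular because $\Theta$ is maximal.

Suppose that $\Psi(\zeta_0+t)=\Psi(\zeta_0)$. Then $m(\zeta+t)=m(\zeta)$ wherever both sides are defined, and $m(\zeta+\bar t)=m(\zeta)$ by symmetry. Thus $t-\bar t$ is a period of $m$. In the aperiodic case $t$ is therefore real, and $t=0$ since $m$ increases on $\Theta$. If $L$ is periodic and $\theta_+=\infty$, monotonicity gives $t+\bar t=0$, so $t\in2\pi i\Z$. In both cases $\Psi$ is injective modulo periods.

It follows that $\Psi(\zeta)$ leaves every compact subset of $X'$ as $\zeta\to\infty$ modulo periods. Otherwise infinitely many disjoint sets $S\cap\{|\zeta-\zeta_j|<1\}$ would have disjoint images, of areas bounded below, in a bounded subset of $X'$. By connectedness, $\Psi$ tends to a single pole $P$ of $\omega$ as $u\to\infty$ in the periodic case, and as $y\to+\infty$ in the aperiodic case. In the periodic case $\Psi$ is thus a holomorphic function of $e^{-\zeta}$ at $0$, which gives (\ref{laurent}).

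In the aperiodic case, choose $w$ centred at $P$ such that $\omega=dw/(\gamma w)$ or $\omega=d(w^{-q})+r\,dw/w$. The first form gives $w=e^{\gamma\zeta}$ after rescaling $w$. The second gives $\zeta=w^{-q}+r\log w+\text{const}$. Since $d\log w/d\zeta\to0$, we have $w^{-q}\sim\zeta$, and the implicit function theorem, applied to $w^{-q}/\zeta$, gives (\ref{w}). As $dk=\Psi^*(\mathsf m\,\omega)$, iii) follows.

If moreover $\theta_+=\infty$, then $w\to0$ as $\zeta\to\infty$ in a whole half-plane. This excludes the first form, so $w\sim\zeta^{-1/q}$ there and (\ref{power}) holds. If $\alpha>1$, letting $u\to\infty$ in $U(u+iut)\le k(u)$ gives $\Re(1+it)^\alpha\le1$ for all real $t$. This fails for $3<\alpha\le4$ when $t$ is large, and for $\alpha>4$ when $\arctan t=2\pi/\alpha$.
\end{proof}

Part iii) gives an asymptotic expansion of $k$ on each vertical line, which may be differentiated term by term. In the second case of (\ref{w}), it is in the scale $y^{j/q}\log^ly$, with finitely many $l\ge0$ for each $j$. In the first case, if $G$ has no pole, $k$ is affine up to an exponentially small term. If $G$ has a pole, then $\gamma$ is purely imaginary, since $U$ is bounded above on the vertical lines of $S$, and the scale consists of $y$ and the functions $e^{j|\gamma|y}$. In particular $U(u+iy)$ always has a limit, finite or not, as $y\to+\infty$. When this limit is $-\infty$, we have $U\le c\log|w|$ for $y$ large.

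We call an aperiodic $L$ {\it atomic} if, for some real $a$, $k(\zeta)-a\zeta$ has a finite limit $\kappa$ as $y\to+\infty$ on a vertical line. We then translate the mean so that $a=0$. By iii), $g=k-\kappa$ is a holomorphic function of $w$ vanishing at $0$, and
\begin{equation}\label{g}
g(u+iy)=\sum_{j=1}^qb_jy^{-j/q}+O(y^{-1-c}),
\end{equation}
where the $b_j$ do not depend on $u$, and vanish if $w=e^{\gamma\zeta}$. We put
$$\ell_0(s)=\Re\sum_{j=1}^qb_j\int_1^\infty y^{-j/q}e^{-isy}\,dy,\qquad s\ne0.$$
This function is bounded away from a neighbourhood of $0$. On each side of $0$ it is, up to a bounded term, a linear combination of $\log|s|$ and of the $|s|^{j/q-1}$, $j<q$.

We distinguish four kinds of ends. The end $\theta_+$ is
\begin{itemize}
\item {\it closed} if it is finite and $k$ is bounded near it;
\item {\it free} if it is infinite and $L$ is aperiodic;
\item {\it terminal} if it is infinite, $L$ is periodic and $a_j=0$ for all $j<0$, so that $\sigma\to0$;
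\item {\it open} in the remaining cases, in which $\sigma\to\infty$.
\end{itemize}
At a terminal end, let $d$ be the least $j>0$ with $a_j\ne0$. At a closed end, let $c_0(\theta_+-\zeta)^\alpha$ be the first term of the expansion of $k$ whose exponent is not an integer. Let $\Theta^*$ be $\Theta$ together with its closed ends. At these ends, $k''$ and $\varphi_u(y)$ are defined as limits in $u$. The remaining conditions are as follows.

\begin{itemize}
\item[(C2)] For $u\in\Theta^*$, $0<k''(u)\le\infty$, and $\varphi_u(y)<1$ for all $y\ne0$ in $\Y$.

\item[(C3)] If $L$ is aperiodic and not atomic, then $\varphi_u(y)\to0$ as $y\to\infty$, for each $u\in\Theta^*$. If $L$ is atomic, then $0<e^\kappa<L(u)$ for $u\in\Theta^*$, and $\ell_0$ is bounded below.

\item[(C4)] At a closed end, $c_0/\Gamma(-\alpha)>0$. At every other singular point $b$ of the same line, either $L(\zeta)\to0$ as $\zeta\to b$ in $S$, or $k$ is bounded and the non-integral exponents of its expansion are at least $\alpha$.

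\item[(C5)] At an open end, $H=\{y\in\Y:\varphi_u(y)\to1\}$ is a finite group, whose order we denote by $d$. For every $\eta>0$ and for some integer $j$,
$$\limsup_{u\to\theta_+}\ \sup_{{\rm dist}(y,H)\ge\eta}\varphi_u(y)<1,\qquad \int_{\Y}\varphi_u(y)^j\,dy=O(1/\sigma).$$
In the atomic case the integral is taken over each bounded interval instead of $\Y$.

\item[(C6)] At an open or terminal end with $d>1$, the sections
$$L_r(\zeta)=\frac1d\sum_{l=0}^{d-1}e^{-2\pi irl/d}L(\zeta+2\pi il/d),\qquad r\in\Z/d\Z,$$
satisfy $|L_r(u+iy)|\le CL_r(u)$ for all $y$ and all $u$ near the end.
\end{itemize}

Condition (C6) concerns only periodic functions. At a terminal end it just says that every nonzero section has a positive leading coefficient. No condition is attached to a free end.

A real $n>0$ is {\it admissible} if its product with the multiplicity of each zero of $L$ in $S$ is an integer and if, in the atomic case, $e^{n\kappa}>0$. Then $L^n=e^{nk}$ is holomorphic on $S$.

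We need three more preliminary results. Put $\Delta=\theta_+-u$ at a finite open end, $\Delta=u$ at a free end, and $\Delta=1$ at an infinite periodic end. By Proposition \ref{geom}, at each of these ends
\begin{equation}\label{flat}
k''(u+iy)/\sigma^2\to1\qquad\text{as }u\to\theta_+\text{ and }y/\Delta\to0.
\end{equation}
Moreover $\sigma\Delta\ge c$ at an open end, and at a free end with $\alpha\ge0$.

\begin{prop}\label{gauss}
Assume {\rm(C1)}, and let $\theta_+$ be an end which is not closed.

i) There are $c,\eta_0>0$ such that, for $u$ near $\theta_+$, the inequality
\begin{equation}\label{peak}
\varphi_u(y)\le(1+\sigma^2y^2)^{-c}
\end{equation}
holds for $|y|\le\eta_0$ at an open or terminal end, for all $y$ at a free end with $\alpha\ge0$, and for $|y|\le\eta_0u$ at a free end with $\alpha<0$.

ii) Let $n\to\infty$ and $u\to\theta_+$ with $n\sigma^2\Delta^2\to\infty$, and put $s=nm(u)$. Suppose that (\ref{peak}) holds for $|y|<A$, where $c\Delta\le A\le\infty$. If the functions $R$ are uniformly bounded and $R(y)=1+O(y/\Delta)$, then
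\begin{equation}\label{llt}
\int_{-A}^A\frac{L^n(u+iy)}{L^n(u)}\,e^{-isy}R(y)\,dy\sim\frac{\sqrt{2\pi}}{\sigma\sqrt n}.
\end{equation}
This also holds when $u$ tends to a point of $\Theta$, $R=1$ and $A$ is a small constant.
\end{prop}

\begin{proof}
i) By (\ref{flat}) there is $\eta>0$ such that $\Re k''(u+iy)\ge\sigma^2/2$, and hence $\varphi_u(y)\le e^{-\sigma^2y^2/4}$, for $|y|\le\eta\Delta$. Two cases remain.

At a finite open end, put $\tau=\theta_+-\zeta$ and let $\eta\Delta\le|y|\le\eta_0$, with $\eta_0$ small. If $k=-c\log\tau+\text{const}+o(1)$, then $\varphi_u(y)\le(\Delta/|\tau|)^{c/2}$ and $\sigma\asymp1/\Delta$. Otherwise $k$ is equivalent to a positive multiple of a negative power of $\tau$. Then $|k(\zeta)|\le(1-c)k(u)$ and $k(u)/\log\sigma\to\infty$. In both cases (\ref{peak}) follows. We note also that $L(u)\ge\sigma^c$ at such an end.

At a free end with $0\le\alpha<3$, (\ref{power}) gives, for $y>0$ and $u$ large,
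$$\Im m(\zeta)\ge c\,y|\zeta|^{\alpha-2}\ge\frac{c\,\sigma^2y}{1+\sigma^2y^2},$$
and we integrate in $y$. For $\alpha=3$ this remains valid when $y\le2u$. When $y\ge2u$, we have $\Re m\le-cy^2$ on the segment from $u_0+iy$ to $u+iy$, with $u_0$ fixed. Hence $U(u+iy)\le k(u_0)-c(u-u_0)y^2\le k(u)-c\sigma^2y^2$.

ii) Put $y=t/(\sigma\sqrt n)$. The integrand tends to $e^{-t^2/2}$ by (\ref{flat}), and it is bounded by $C(1+t^2/n)^{-cn}\le C/(1+ct^2)$. The same argument applies at a point of $\Theta$.
\end{proof}

\begin{prop}\label{vert}
Assume {\rm(C1)}, with $L$ aperiodic.

i) Suppose that $\varphi_u(y)\to0$ as $y\to\infty$ for each $u\in\Theta^*$. For every compact $J\subset\Theta^*$, we have $|L|\le C|w|^c$ when $u\in J$ and $y$ is large.

ii) Suppose that $L$ is atomic. Let $J\subset\Theta^*$ be bounded and let $\eps>0$. There are $Y>0$ and, for each $u\in J$, a real function $\ell$ with $\|\ell\|_1\le\eps$ and $|\pi\ell-\ell_0|\le C$, with the following property. For admissible $n$, $y\mapsto L^n(u+iy)$ is the Fourier transform of
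\begin{equation}\label{atom}
e^{n\kappa}\Big(\delta_0+\sum_{j\ge1}\frac{n^j\ell^{*j}(s)}{j!}\Big)+\frac1{2\pi}\int_{-Y}^Y\Big(L^n(u+iy)-e^{n\kappa+n\hat\ell(y)}\Big)e^{-isy}\,dy,
\end{equation}
where $\hat\ell(y)=\int e^{isy}\ell(s)\,ds$.
\end{prop}

\begin{proof}
i) We may take for $J$ an interval. For small $c$, the harmonic function $U-c\log|w|$ is bounded above on the boundary of a half-strip $J+i[Y,\infty)$. By (C1) it is at most $Cy$ inside. The Phragm\'en--Lindel\"of principle applies.

ii) Multiply $g(u+iy)$ by $\chi(y/Y)$, where $\chi$ is smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Extend the product to $y<0$ by conjugation. Since $g^{(j)}=O(y^{-j-c})$ for $j=0,1,2$, a dyadic decomposition shows that it equals $\hat\ell$ for a real $\ell$ with $\|\ell\|_1=O(Y^{-c})$, uniformly on $J$. The remainder in (\ref{g}) is integrable, so $\pi\ell-\ell_0$ is bounded. Finally $L^n=e^{n\kappa+n\hat\ell}$ for $|y|\ge Y$, which gives (\ref{atom}).
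\end{proof}

\begin{prop}\label{walk}
Fix an integer $d\ge2$ and $K\ge1$. There are $\eps_1,C>0$ with the following property. Let $p$ be a probability on $\Z/d\Z$ with $\eps=1-p_0\le\eps_1$, let $v$ be a complex measure on $\Z/d\Z$, and let $n\ge d$ be an integer.

i) If $v$ has total mass $1$ and $|v_r-p_r|\le\eps_1p_r$ for $r\ne0$, then $|v^{*n}|\le Cp^{*n}$.

ii) If $|v_r|\le Kp_r$ for $r\ne0$, and $|v_0|\le t$ with $0<t\le1$, then $|v^{*n}|\le Ct^{n-d}e^{Cn\eps/t}p^{*n}$.
\end{prop}

\begin{proof}
A word is a finite sequence $(r_1,\dots,r_j)$ of nonzero classes. By deleting blocks of sum zero, one extracts from any word a subword of length less than $d$ with the same sum. Let $W_r$ be the maximum of $\prod_i\min(1,np_{r_i})$ over the words of sum $r$, so that $W_0=1$. We first show that $p_r^{*n}\ge cW_r$.

Any probability $\tilde p$ with $\tilde p_0\ge\frac12$ satisfies $\tilde p_0^{*j}\ge(2d)^{-d}$ for all $j$. Indeed, write $j=dj'+j''$ with $0\le j''<d$. Some class has mass at least $1/d$ for $\tilde p^{*j'}$, and $d$ copies of it add up to $0$.

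Next, let $r\ne0$ with $p_r>0$, let $j\ge1$, and put $l=\min(j,\lfloor1/p_r\rfloor)$. Among $j$ independent steps of law $p$, exactly one of the first $l$ equals $r$ with probability at least $lp_r/e$. Apply the preceding bound to the other $l-1$ steps, conditioned to differ from $r$, and to the last $j-l$ steps. This gives $p_r^{*j}\ge c\min(1,jp_r)$. Cutting $n$ steps into fewer than $d$ blocks of comparable lengths proves the claim.

i) Let $B=\{r\ne0:np_r\ge1\}$, and write $v=v'+v''$ with $v'=\delta_0+\sum_{r\in B}v_r(\delta_r-\delta_0)$. A Fourier coefficient of $v'$ has the form $1-z$, where $z=\sum_Bv_r(1-\chi(r))$ for a character $\chi$. For small $\eps_1$, $z$ is small and lies in the sector $|\arg z|\le\frac\pi2-\frac\pi{2d}$, so $|1-z|\le1$. Hence every power of $v'$ is bounded by $1$, and it is carried by the subgroup generated by $B$.

The measure $n|v''|$ has mass at most $2d$ at $0$, no mass on $B$, and mass at most $2\min(1,np_r)$ at any other $r$. Therefore the term of degree $j$ in $v''$ in the binomial expansion of $v_r^{*n}$ is at most $d(2d^2)^jW_r/j!$ in modulus. Summing over $j$ gives i).

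ii) We have $|v_r^{*n}|\le t^n\sum\frac1{j!}\prod_{i=1}^j(Knp_{r_i}/t)$, the sum being over the words of sum $r$. Using a subword of length less than $d$, we bound the product by $W_rt^{-d}K^j(1+n\eps/t)^j$. There are at most $d^j$ words of length $j$, and ii) follows.
\end{proof}

We now show that the six conditions are necessary.

\begin{theorem}\label{nec}
If $F(\mu)$ has an algebraic variance function, then $k=k_\mu$ satisfies {\rm(C1)--(C6)}.
\end{theorem}

\begin{proof}
The function $L$ is holomorphic on $S$ and continuous on $\Theta^*+i\R$. For $u\in\Theta^*$, $\varphi_u$ is the modulus of a characteristic function. If $\varphi_u(y)=1$ with $y\ne0$, then $\mu$ is carried by a coset of $(2\pi/y)\Z$, so $iy$ is a period of $m$. The variance has a positive limit at a closed end, by Fatou's lemma. This gives (C1) and (C2). Each section $L_r$ is the Laplace transform of the restriction of $\mu$ to a residue class, which gives (C6).

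\medskip
{\it Condition} (C3). Suppose that $L$ is aperiodic and that $\varphi_u(y)$ has a positive limit for some $u\in\Theta^*$. By Wiener's theorem, $\mu$ has an atom at some point $a$. Put $\vartheta(y)=\Im k(u+iy)-ay$. The mean of $L(u+iy)e^{-iay}$ over $[Y,2Y]$ tends to $e^{au}\mu(\{a\})$, so the mean of $e^{i\vartheta}$ has a positive limit.

By the expansions on vertical lines, $y\vartheta'(y)$ has a limit $l\in[-\infty,\infty]$. If $l$ were infinite, an integration by parts would show that the mean tends to $0$. So $l$ is finite, and the mean is $e^{i\vartheta(Y)}\int_1^2t^{il}dt+o(1)$. Hence $e^{i\vartheta}$ converges, and so does the continuous function $\vartheta$. Thus $L$ is atomic.

In the atomic case the same averaging gives $e^\kappa=\mu(\{0\})$, whence $0<e^\kappa<L(u)$. By (\ref{atom}) with $n=1$, the function $\sum_{j\ge1}\ell^{*j}/j!$ is bounded below. Suppose that $\ell_0$ is not. Then on one side of $0$, say the left, either $\ell(s)\sim-c|s|^{-b}$ with $0<b<1$, or $\ell(s)\sim c\log|s|$, in which case we put $b=0$.

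Let $\ell_1$ be the restriction of $\ell$ to $(-\infty,0)$. We have $\ell\in\mathcal L^1\cap\mathcal L^p$ for some $p>1$. The convolution powers of $\ell-\ell_1$ vanish on $(-\infty,0)$, so on this half-line
$$\sum_{j\ge1}\ell^{*j}/j!=\ell_1+\ell_1*f\qquad\text{with }f\in\mathcal L^1\cap\mathcal L^p.$$
By Young's inequality, $\ell_1*f\in\mathcal L^r$ for some $r>1/b$, or for $r=\infty$ if $b=0$. But $|\ell_1|\le C+|\ell_1*f|$ near $0$, while $\ell_1$ is not in $\mathcal L^r$ there. This is a contradiction.

\medskip
{\it Condition} (C4). Let $N>\alpha$ be an even integer. Then $L^{(N)}$ is the Laplace transform of the positive measure $x^N\mu(dx)$, and
$$L^{(N)}(u)\sim L(\theta_+)\,c_0\,\frac{\Gamma(N-\alpha)}{\Gamma(-\alpha)}\,(\theta_+-u)^{\alpha-N}.$$
Hence $c_0/\Gamma(-\alpha)>0$. If $b=\theta_++iy$ is singular and $L(b)\ne0$, then $k$ is bounded near $b$. A non-integral exponent smaller than $\alpha$ at $b$ would contradict $|L^{(N)}(u+iy)|\le L^{(N)}(u)$.

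\medskip
{\it Condition} (C5). Let $\theta_+$ be open. If $L$ is aperiodic and $m$ is bounded as $y\to\infty$, then for fixed $u_0\in\Theta$ and some $Y$,
\begin{equation}\label{easytail}
\varphi_u(y)\le C\varphi_{u_0}(y)/L(u)\le C\sigma^{-c}\varphi_{u_0}(y)\qquad(|y|\ge Y).
\end{equation}
Put $I=[-Y,Y]$ in that case, $I=\R$ in the other aperiodic case, and $I=[-\pi,\pi]$ in the periodic case.

We use the o-minimality of the real field with the exponential and the restricted analytic functions \cite{DM}: the fibres of a subset of the plane definable in this structure have a bounded number of components. By Proposition \ref{geom}, $\Im m$ is definable on $[u_0,\theta_+)\times I$. (If $I=\R$ and $w=e^{\gamma\zeta}$, recall that $\gamma$ is imaginary.) Thus the number of intervals of monotonicity of $\varphi_u$ on $I$ is bounded independently of $u$. In particular there is $B$ such that, for $u$ near $\theta_+$, $\varphi_u$ cannot oscillate $B$ times between $\frac13$ and $\frac23$ on $\Y$.

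The modulus of a characteristic function satisfies
\begin{equation}\label{increment}
|\varphi_u(y+y')-\varphi_u(y')|^2\le2(1-\varphi_u(y))\le\sigma^2y^2.
\end{equation}
Hence $H$ is a group. Consider a sequence of pairs $(u,y)$ with $u\to\theta_+$ and $\varphi_u(y)\to1$. By (\ref{increment}) and (\ref{peak}), $\varphi_u(ly)\to1$ and $\varphi_u(ly+\eta_0)\to0$ for every integer $l$. So the points $0,y,\dots,By$ cannot be pairwise more than $\eta_0$ apart. Along a subsequence, $ly$ is within $\eta_0$ of $0$ in $\Y$ for a fixed $l\in\{1,\dots,B\}$, and then within $o(1/\sigma)$ by (\ref{peak}).

Along a further subsequence, $y=y_*+o(1/\sigma)$ with $ly_*=0$ in $\Y$, and $\varphi_u(y_*)\to1$ by (\ref{increment}). Since $\varphi_u(y_*)$ has a limit as $u\to\theta_+$ by Proposition \ref{geom}, we get $y_*\in H$. This proves that $H$ is finite and gives the first estimate of (C5).

For the second, take $f=\varphi_u^{2l}$ with $l$ a large integer. By (\ref{peak}), $\int_{-\eta_0}^{\eta_0}f=O(1/\sigma)$. The function $f$ is positive definite, and the triangle function $t(y)=(1-|y|/\eta_0)_+$ has a nonnegative Fourier transform. This gives Wiener's inequality $\int f(y)t(y-y_0)\,dy\le\int ft$. Hence the integral of $f$ over any interval of length $\eta_0$ is $O(1/\sigma)$, uniformly. This settles the periodic and atomic cases. With (\ref{easytail}) and Proposition \ref{vert} i), it also settles the case where $m$ is bounded as $y\to\infty$.

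Suppose finally that $m$ has a pole of order $N$ at $w=0$, and take $\theta_+=0$. We claim that, for some $\eps>0$, for $u$ near $0$ and $y\ge Y$,
\begin{equation}\label{far}
U(u+iy)\le-c|u|\,|w|^{-N}+C|w|^{-N+\eps}.
\end{equation}
If $w=e^{\gamma\zeta}$, then $U=P(u)|w|^{-N}+O(|w|^{-N+\eps})$, where $P$ is a nonzero sinusoid. In the other case $m=by^{N/q}+O(|w|^{-N+\eps})$ with $b\ne0$, so
$$U(u+iy)=U(iy)+u\,(\Re b)\,y^{N/q}+O(|w|^{-N+\eps}).$$
If $y^{-N/q}U(iy)\to-\infty$, (\ref{far}) is clear. Otherwise this ratio has a finite limit. Then $b$ is real, and $U=P(u)|w|^{-N}+O(|w|^{-N+\eps})$ with $P$ affine and not constant. In both cases $P\le0$ on $\Theta$ by (C1), and $P$ has only simple zeros. So $P(u)\le-c|u|$ near $0$, which proves (\ref{far}).

From (\ref{far}) and $\varphi_u\le1$ we get $\int_\R\varphi_u\le|u|^{-C}=O(\sigma^{j})$ for some integer $j$. At distance more than $\eta_0$ from the ends of the intervals of monotonicity, the bound on the integrals of $f$ gives $f=O(1/\sigma)$ pointwise. Therefore $\int_\R f^{j+1}\varphi_u=O(1/\sigma)$.
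\end{proof}

The converse holds for high powers.

\begin{theorem}\label{suf}
Let $V$ be algebraic, and suppose that $k$ satisfies {\rm(C1)--(C6)}. Then $L^n$ is the Laplace transform of a positive measure for every large integer $n$. If $d=1$ at each open or terminal end, in particular if $L$ is aperiodic, this holds for every large admissible real $n$.
\end{theorem}

\begin{proof}
In the periodic case, $L^n=\sum h_n(s)e^{s\zeta}$, where $s$ runs over a coset of $\Z$. In the aperiodic case $L^n$ is bounded on closed substrips of finite width, so it is the Laplace transform of a distribution. By Proposition \ref{vert}, for large $n$ this distribution is a real function $h_n$, to which the positive mass $e^{n\kappa}\delta_0$ is added in the atomic case. We have to show that $h_n\ge0$.

By (C4), $L^n$ is continuous on $\Theta^*+i\R$, and for $u\in\Theta^*$
\begin{equation}\label{inv}
h_n(s)=\frac1\pi\Im\int_u^{u+iy_\infty}L^n(\zeta)e^{-s\zeta}\,d\zeta.
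\end{equation}
Outside the atomic case this holds whenever the integral converges absolutely, as it will on all the lines we use. In the atomic case we take $s\ne0$. The derivative of $L^n$ is then integrable at infinity, and the integral is defined by one integration by parts, with no boundary term at infinity.

In the atomic case $\ell$ is bounded below, by (C3), so $\ell^{*j}\ge-Cj\|\ell\|_1^{j-1}$. With $J,\eps,Y$ as in Proposition \ref{vert} ii), formula (\ref{atom}) gives
\begin{equation}\label{atomtail}
\Im\int_{u+iY}^{u+i\infty}L^ne^{-s\zeta}\,d\zeta\ge-Cn\,e^{n(\Re\kappa+\eps)-su}\qquad(u\in J).
\end{equation}
In all cases, let $J\subset\Theta^*$ be compact and let $0<\rho<y_\infty$. By (C2), (C3) and Proposition \ref{vert}, there is $\eps_0>0$ such that $\varphi_u\le e^{-2\eps_0}$ on $[\rho,y_\infty)$ for $u\in J$. Using Proposition \ref{vert} i) or (\ref{atomtail}) at infinity, we obtain for large $n$
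\begin{equation}\label{tail}
\Im\int_{u+i\rho}^{u+iy_\infty}L^ne^{-s\zeta}\,d\zeta\ge-e^{n(k(u)-\eps_0)-su}\qquad(u\in J).
\end{equation}

Suppose that the theorem fails. There is then a sequence of pairs $(n,s)$ with $n\to\infty$ and $h_n(s)<0$. Passing to subsequences freely, we assume that $x=s/n$ tends to some $x_\infty\in[-\infty,\infty]$. If $x_\infty\in m(\Theta)$, we choose $u$ with $m(u)=x$, and (\ref{llt}) and (\ref{tail}) give $h_n(s)>0$. By symmetry we may thus assume that $x_\infty\ge m_+=\sup m(\Theta)$. We reach a contradiction for each kind of end. In the first three steps, $u$ is defined by $m(u)=x$ when $x<m_+$, so that $u\to\theta_+$.

\medskip
{\it Step 1: free ends.} Let $\alpha\ge0$. If $x<m_+$, then (\ref{llt}) with $A=\infty$ gives $h_n(s)>0$. If $m_+$ is finite, the bound $|h_n(s)|\le C\sigma^{-1}e^{nk(u)-su}$, valid for all large $u$, shows that the continuous function $h_n$ vanishes on $[nm_+,\infty)$.

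Let $\alpha<0$. We are in the atomic case, with $m_+=0$. After subtracting a constant from $k$, we have $k\sim c\zeta^\alpha$ in a right half-plane. Define
$$\ell_1(t)=\frac1{2\pi i\,t^2}\int k''(\zeta)e^{-t\zeta}\,d\zeta,$$
the integral being taken on a vertical line far to the right. This function vanishes for $t>0$. Integrating on $\Re\zeta=1/|t|$ and using (\ref{power}), we find that $\ell_1(t)\sim c|t|^{-\alpha-1}$ as $t\uparrow0$. The Laplace transform of $\ell_1$ has second derivative $k''$ and tends to $0$, so it equals $k$. Hence $h_n=\sum_{j\ge1}n^j\ell_1^{*j}/j!$ is nonnegative on a half-line $(-s_0,\infty)$, where $s_0>0$ does not depend on $n$.

So $s\le-s_0$, and $n\sigma^2\Delta^2\asymp nu^\alpha\asymp|s|u\to\infty$. The integral (\ref{llt}) with $A=\eta_0u$ is of order $u(nu^\alpha)^{-1/2}$. For $|y|\ge\eta_0u$ we have $|k(\zeta)|\le(1-c)k(u)$. One integration by parts bounds the rest of the integral by $C(1+nu^\alpha)e^{-cnu^\alpha}$. Thus $h_n(s)>0$.

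\medskip
{\it Step 2: open and terminal ends.} At a terminal end we normalize $a=a_0=0$. Then $m_+=0$ and $L=1+\sum_{j\ge d}l_je^{-j\zeta}$ with $l_d>0$. We have $h_n(0)=1$, $h_n(s)=0$ for $s>0$, and
$$h_n(s)=\sum_{i\ge1}\binom ni\sum_{j_1+\dots+j_i=|s|}l_{j_1}\cdots l_{j_i}\qquad(s<0).$$
Call an index $j$ with $l_j\ne0$ indecomposable if it is not a sum of several such indices. It is then either $d$ or the least such index in a nonzero class modulo $d$, so $l_j>0$ by (C6). The nonzero products with the greatest number of factors involve only indecomposable indices. For fixed $s$, the polynomial $n\mapsto h_n(s)$ is therefore zero or has a positive leading coefficient. Hence along our sequence $n\sigma^2\asymp|s|\to\infty$.

Put $\xi=\min(1,\sigma^2)$. At both kinds of ends we now have $n\xi\to\infty$ and $n\sigma^2\Delta^2\to\infty$. At a terminal end,
$$\log\varphi_u(y)=-a_de^{-du}\big(1-\cos dy+o(1)\big),$$
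and we let $H$ be the subgroup of order $d$ of $\Y$. By this formula, or by (\ref{peak}) and (C5) at an open end, for each $\eta>0$ we have
\begin{equation}\label{gap}
\varphi_u(y)\le1-c\xi\qquad\text{for }\eta\Delta\le|y|<y_\infty/d.
\end{equation}
Also $\int\varphi_u^j=O(\sqrt\xi/\sigma)$, over the range given in (C5). This is (C5) at an open end and is trivial at a terminal one.

Let $d=1$. The interval $|y|\le\eta\Delta$, with $\eta$ small, gives the term (\ref{llt}). The rest of the integral is
\begin{equation}\label{rest}
O\big(\sigma^{-1}\sqrt\xi\,e^{-cn\xi}\big)=o\big(1/(\sigma\sqrt n)\big).
\end{equation}
In the atomic case this covers $|y|\le Y$ only. By (\ref{atomtail}), the range $|y|\ge Y$ contributes at least $-(C/L(u))^n$, which is negligible since $L(u)\ge\sigma^c$. Thus $h_n(s)>0$.

\medskip
{\it Step 3: the case $d>1$.} Here $L$ is periodic, and $n$ and $s$ are integers. Put $p_r(\zeta)=L_r(\zeta)/L(\zeta)$. By (C6), $p(u)$ is a probability on $\Z/d\Z$, and
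$$\Big|\sum_rp_r(u)e^{2\pi ir/d}\Big|=\varphi_u(2\pi/d)\to1.$$
By continuity, $p(u)$ tends to a Dirac mass as $u\to\theta_+$. After an integer translation of the mean, we take it to be $\delta_0$.

Each ratio $L(\zeta+2\pi il/d)/L(\zeta)$ then tends to $1$ along the real axis. Put $\tau=\theta_+-\zeta$ at a finite end and $\tau=e^{-\zeta}$ at an infinite one. The logarithmic derivative of the ratio is meromorphic in a root of $\tau$, and its integral up to $\theta_+$ converges. So the ratio is holomorphic in that root of $\tau$. Consequently each $p_r$, $r\ne0$, vanishes identically or is equivalent to $c_r\tau^{\gamma_r}$ with $c_r,\gamma_r>0$. The number $\eps=1-p_0(u)$ is positive, since the period is minimal. It is $O(\sigma^{-c})$ at an open end and $o(\sigma^2)$ at a terminal one.

Let $r$ be the class of $s$. The sections of $L^n$ form the $n$-fold convolution of the sections of $L$, and
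\begin{equation}\label{section}
h_n(s)=\frac d{2\pi}\int_{-\pi/d}^{\pi/d}(L^n)_r(u+iy)\,e^{-s(u+iy)}\,dy.
\end{equation}
Put $v_j=L_j(u+iy)/L(u)$. By (C6), $|v_j|\le Cp_j(u)$ for all $j$. If $p^{*n}_r(u)$ were $0$, $h_n(s)$ would be $0$. So we may divide (\ref{section}) by $L(u)^ne^{-su}p_r^{*n}(u)$.

For small $\eta$, Proposition \ref{walk} i) applies to $p(u)$ and $p(\zeta)$ on the disc $|\zeta-u|\le2\eta\Delta$. By Cauchy's estimate,
$$R(y)=p_r^{*n}(u+iy)/p_r^{*n}(u)=1+O(y/\Delta)\qquad(|y|\le\eta\Delta).$$
This interval therefore contributes the term (\ref{llt}).

For $\eta\Delta\le|y|\le\pi/d$, we apply Proposition \ref{walk} ii) to $v$, with $t=\varphi_u(y)+\sqrt{\eps\xi}$. Since $\eps=o(\xi)$, (\ref{gap}) gives
$$|v_0|\le\varphi_u(y)+C\eps\le t\le1-c\xi.$$
Moreover $\eps/t=o(\xi)$, because $t\ge\sqrt\eps$ at an open end and $t\ge\frac12$ at a terminal one. For some fixed $j$ we also have $\int t^j\,dy=O(\sqrt\xi/\sigma)$. The contribution of this range is thus bounded as in (\ref{rest}), and $h_n(s)>0$.

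\medskip
{\it Step 4: closed ends.} Take $\theta_+=0$ and $k(0)=0$. The expansion at $0$, whose coefficients are real, continues $k$ to a small rectangle $D=[-\rho,\rho]+i[0,\rho]$. By (C4) and the reflection formula for $\Gamma$,
\begin{equation}\label{cut}
\Im k(t)\sim-c_0\sin(\pi\alpha)\,t^\alpha>0\qquad(t\downarrow0).
\end{equation}
For small $\rho$, $\Im m>0$ at all non-real points of $D$. If $\alpha>2$, this is because $\Im m\ge0$ on the base of $D$ and $\partial_y\Im m=\Re k''>0$, by (C2). If $\alpha<2$, put $\vartheta=\pi-\arg\zeta$. Then
$$\Im m=c_0\alpha|\zeta|^{\alpha-1}\big(\sin((\alpha-1)\vartheta)+o(\vartheta)\big),$$
and $c_0$ has the sign of $\alpha-1$.

It follows that $Q(u,y)=\Im k(u+iy)/y$ is strictly increasing in $u$. As $y\downarrow0$, it tends to $m(u)$ for $u<0$ and to $+\infty$ for $u>0$. Let $\eps_0$ be as in (\ref{tail}) for $J=\{0\}$, and let $0<\eps<\rho$ be small. Choose $y_0\in(0,\eps)$ such that $Q(-\eps,y)<x$ for $0<y\le y_0$ and all large $n$. Let $y_1\in(0,y_0]$ be maximal such that $Q(\eps,y)>x$ on $(0,y_1)$.

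The equation $Q(u,y)=x$ defines an arc $\Gamma=\{u(y)+iy:0<y\le y_1\}$ with $|u(y)|\le\eps$. It starts at the real solution of $m(u)=x$ if $x<m_+$, and at $0$ otherwise. Let $\zeta_1$ be its other end. The function $\Phi=k-x\zeta$ is real on $\Gamma$, and along $\Gamma$
$$\frac{d\Phi}{dy}=-\frac{|m-x|^2}{\Im m}<0.$$
Hence
\begin{equation}\label{arc}
\Im\int_\Gamma e^{n\Phi}\,d\zeta=\int_\Gamma e^{n\Phi}\,dy\ge(\Im\zeta')\,e^{n\Phi(\zeta')}\qquad\text{for every }\zeta'\in\Gamma.
\end{equation}
In (\ref{inv}) with $u=0$, we replace the segment $[0,i\rho]$ by the following path: along the negative axis to the start of $\Gamma$, along $\Gamma$, vertically from $\zeta_1$ to height $\rho$, and horizontally to $i\rho$. The first piece contributes nothing to the imaginary part.

Suppose first that $x_\infty<\infty$. We choose $\eps$ so small that $\Re\Phi\le-\eps_0$ on $[-\eps,\eps]+i\rho$ and $\Re\Phi\ge-\eps_0/2$ on $[-\eps,\eps]+i[0,\eps]$. We then choose $y_0$ so small that $y_1=y_0$ for large $n$. By (\ref{arc}), $\Gamma$ contributes at least $y_0e^{n\Phi(\zeta_1)}$. The vertical piece contributes $O(e^{n\Phi(\zeta_1)}/n)$, since $\Im m\ge c$ on it. By (\ref{tail}), the remaining pieces contribute at least $-Ce^{-n\eps_0}$. Thus $h_n(s)>0$.

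Suppose now that $x_\infty=\infty$, and choose $\eps$ such that $U\le-\eps_0$ on $[0,\eps]+i\rho$. Since $xy=\Im k$ is bounded on $\Gamma$, we have $y_1\to0$ and $\Re\zeta_1=\eps$. So $\Gamma$ contains a point $t+iy$ with $t=1/s$. By (\ref{cut}) and the bound $|m|\le C(1+t^{\alpha-1})$ on the vertical segment below this point,
$$xy=\Im k(t+iy)\ge ct^\alpha-Cy(1+t^{\alpha-1}).$$
As $x\le1/t$, we get $y\ge ct^{1+\alpha}$. At this point $n\Phi=o(n)-1$, so (\ref{arc}) gives
\begin{equation}\label{lower}
\Im\int_\Gamma e^{n\Phi}\,d\zeta\ge s^{-1-\alpha}e^{-o(n)}.
\end{equation}
The vertical piece contributes $O(e^{Cn-\eps s})$, which is negligible in comparison since $s/n\to\infty$.

There remains the path $\Gamma'$ from $\eps+i\rho$ through $i\rho$ to $iy_\infty$. On it $|e^{-s\zeta}|\le1$ and $|L|\le e^{-\eps_0}$. Let $N$ be the integer with $N-1<\alpha<N$, and put $f=L^n$. For large $n$, $f$ is of class $C^{N-1}$ along $\Gamma'$. Moreover, for $1\le j\le N+1$ and uniformly in $n$, the function $e^{n\eps_0/2}|f^{(j)}|$ is
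$$O(1+|\zeta-b|^{\alpha-j})\ \text{ near each singular point }b,\qquad O(y^{-1-c})\ \text{ at infinity},$$
and bounded elsewhere. At a point $b$ where $k$ is bounded, this is (C4). At a point where $L\to0$, the expansion of $U$ gives $|L|\le|\zeta-b|^c$ on the line, while the derivatives of $k$ grow at most like powers of $1/|\zeta-b|$. At infinity we use Proposition \ref{vert} i) in the same way, or $g^{(j)}=O(y^{-j-c})$ in the atomic case.

Integrate $\int_{\Gamma'}fe^{-s\zeta}d\zeta$ by parts $N$ times. The boundary terms at $\eps+i\rho$ are $O(e^{-\eps s})$. Those at $iy_\infty$ vanish in the aperiodic case. They are real in the periodic case, since $fe^{-s\zeta}$ is real on $\Theta+i\pi$. In the remaining integral $s^{-N}\int f^{(N)}e^{-s\zeta}d\zeta$, bound the integrand directly within distance $1/s$ of the singular points, and integrate by parts once more elsewhere. Both parts are $O(s^{-1-\alpha}e^{-n\eps_0/2})$. By (\ref{lower}), $h_n(s)>0$. This last contradiction completes the proof.
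\end{proof}

If $V$ is algebraic, so is $\lambda V(m/\lambda)$, which corresponds to $\lambda k$. Theorems \ref{nec} and \ref{suf} therefore give our characterization.

\begin{theorem}\label{main}
Let $V$ be an algebraic function, positive and analytic on an open interval, and let $k''=V(k')$. Then $V$ is a unit variance function if and only if $\lambda k$ satisfies {\rm(C1)--(C6)} for some $\lambda>0$.
\end{theorem}

The number $\lambda$ enters only through the holomorphy of $e^{\lambda k}$, the positivity of $e^{\lambda\kappa}$, and (C6). The theorem covers the whole Grand Babel class. Applied to $T_{-\beta}V$ and to $m^3V(1/m)$, it decides, up to a power of convolution, whether a family with algebraic variance function has a transform $F^\beta$ or a reciprocal.

Taken together, the two theorems also say something about families already known to exist.

\begin{coro}\label{jor}
Let $F(\mu)$ have an algebraic variance function, and suppose that $\mu$ is not carried by an arithmetic progression. There is a nonzero closed subgroup $\mathcal G$ of $\R$ such that $\Lambda(\mu)$ is contained in $\mathcal G$ and contains all its large positive elements. If $\mu$ has no atom, then $\Lambda(\mu)$ contains a half-line if and only if $L_\mu$ has no zero in $\Theta(\mu)+i\R$.
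\end{coro}

\begin{proof}
The function $L_\mu$ is aperiodic. The admissible numbers are the positive elements of a closed subgroup $\mathcal G$ which contains $1$. By Theorem \ref{nec}, applied to each $\mu_\lambda$, every element of $\Lambda(\mu)$ is admissible. By Theorems \ref{nec} and \ref{suf}, every large admissible number lies in $\Lambda(\mu)$. If $\mu$ has no atom, then $L_\mu$ is not atomic, and $\mathcal G=\R$ exactly when $L_\mu$ has no zero.
\end{proof}

We can now justify the formula used in \cite{HH} for a basis of $F^\beta$, in a case where $F$ need not be infinitely divisible. For infinitely divisible families the formula goes back to Kendall (see \cite{LM}).

\begin{coro}
Let $F(\nu)$ have an algebraic variance function. Suppose that $\nu$ has no atom, that the infimum of its support is $0$, and that $L_\nu$ has no zero in $\Theta(\nu)+i\R$. There is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, $\nu_\lambda$ exists and has a continuous density $h(\lambda,\cdot)$, and for every $\beta\le0$ the measure
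$$\frac\lambda{\lambda-\beta x}\,h(\lambda-\beta x,x)\,\mathbf 1_{(0,\infty)}(x)\,dx$$
generates a NEF with variance function $\lambda\,(T_{-\beta}V_{F(\nu)})(m/\lambda)$.
\end{coro}

\begin{proof}
The end $\theta_-=-\infty$ is free, with $0\le\alpha<1$, because both $m$ and $L$ tend to $0$ there. Hence $m\to0$ and $|L|\le|\zeta|^{-c}$ at infinity in a left half-plane. By Corollary \ref{jor}, we may choose $\lambda_0\ge2/c$ with $[\lambda_0,\infty)\subset\Lambda(\nu)$. This gives the continuous densities.

Choose $u_0$ such that $|\beta m|\le\frac12$ for $\Re\zeta\le u_0$. On this half-plane the map $z=\zeta+\beta k(\zeta)$ is injective, and $z\sim\zeta$. It sends the boundary line into $\{\Re z\ge z(u_0)\}$, so its image contains a left half-plane. On the image, $L^\lambda$ is a holomorphic function of $z$ which is $O(|z|^{-2})$. It is therefore the Laplace transform of a continuous function carried by $[0,\infty)$.

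For $x>0$, we move the line of inversion to the image of $\Re\zeta=u_0$. With $t=\lambda-\beta x$, an integration by parts shows that the value of this function at $x$ is
$$\frac1{2\pi i}\int L^t(\zeta)e^{-x\zeta}\big(1+\beta k'(\zeta)\big)\,d\zeta=\Big(1+\frac{\beta x}t\Big)h(t,x)=\frac\lambda t\,h(t,x)\ge0.$$
The cumulant function of the resulting measure equals $\lambda k(\theta)$ at $\theta+\beta k(\theta)$. Two differentiations give its variance function.
\end{proof}

\section{Example}

We apply the criterion to $V(m)=(1+m^2)^p$ on $\R$. The values $p=0,\frac12,1,\frac32$ give the Gaussian family, the differences of two Poisson variables, the hyperbolic family and the normal inverse Gaussian family.

\begin{prop}
Let $p$ be rational. Then $(1+m^2)^p$ is a unit variance function if and only if $p=0$, or $p=1-\frac1{2j}$ for an integer $j\ge1$, or $p\ge1$.
\end{prop}

\begin{proof}
Take $m(0)=0$, so that $m$ is odd and $\Theta$ is symmetric. We leave aside the classical values $0,\frac12,1$.

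Let $p<1$. On the imaginary axis $m(iy)=it(y)$, with $t'=(1-t^2)^p$. So $m$ reaches $i$ at a finite height $y_0$, and $|m(iy)-i|\asymp(y_0-y)^N$, where $N=1/(1-p)$. Condition (C1) forces $N$ to be an integer, and $N\ge3$ by our exclusions.

By the Schwarz--Christoffel formula, $\int_0^m(1+t^2)^{-p}dt$ maps the first quadrant onto the triangle with vertices $0,\theta_+,iy_0$ and angles $\frac\pi2,\ \frac\pi2-\frac\pi N,\ \frac\pi N$. Reflect repeatedly in the two sides through $iy_0$. This continues $m$ holomorphically to the regular $N$-gon with centre $iy_0$ and base $\Theta$. There $\Im m>0$, $m$ is invariant under the rotations of the polygon, and $|m|\asymp|\zeta-b|^{-N/(N-2)}$ near each vertex $b$.

If $N$ is odd, the top vertex lies inside $S$. Since $m$ grows faster there than at a simple pole, (C1) fails for every $\lambda k$.

If $N$ is even, the polygon contains the rectangle $\Theta+i(0,2y_0)$, and the half-turn gives $m(\zeta+2iy_0)=-m(\zeta)$. Thus $m$ is holomorphic on $S$, with least imaginary period $4iy_0$. Since $\partial_yU=-\Im m$, $\varphi_u$ decreases strictly on $[0,2y_0]$. Near $\theta_+$,
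$$k(\zeta)=c\,(\theta_+-\zeta)^{-2/(N-2)}+O(1).$$
So the ends are open, and (C1) and (C2) hold. Since $2/(N-2)\le1$, $U$ is bounded below in $S$ near $\theta_+$. It is therefore bounded above near $\theta_++2iy_0$, the only other singular point modulo periods. Hence $\varphi_u=O(1/L(u))$ outside any neighbourhood of $0$ in $\Y$. Together with (\ref{peak}), this gives (C5) with $d=1$, and Theorem \ref{suf} applies.

Now let $p>1$, and consider
$$D=\{z:\ \Re z>0,\ \Im z>0,\ \arg(1+z^2)<\pi/p\}.$$
This is the region below a graph issuing from $i$. The vector field $iV(z)$ points upwards on the real axis and downwards on the graph, and its real part is negative in $D$. The segment $[0,i)$ is part of a trajectory, and $i$ cannot be reached in finite time. Hence, for $0<u<\theta_+$, the trajectory $y\mapsto m(u+iy)$ stays in $D$ for all $y>0$, with decreasing real part. By symmetry, $m$ is holomorphic on $S$ and $\Im m>0$ for $y>0$. Thus (C1) holds and $L$ is aperiodic.

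By Proposition \ref{geom} i), $m$ is bounded on $\Theta+i\eta$ for small $\eta>0$, and therefore on the whole half-strip above it. Its limit as $y\to\infty$ corresponds to a pole of $dm/V$, so it is $i$. This gives (C3). Near $\theta_+$,
$$k(\zeta)-k(\theta_+)\sim c_0(\theta_+-\zeta)^\alpha,\qquad c_0<0,\quad\alpha=\frac{2p-2}{2p-1}\in(0,1).$$
The ends are thus closed, and (C2) follows from this expansion and the monotonicity of $\varphi_u$. At any other singular point $m$ is bounded, so the non-integral exponents of $k$ exceed $1$. This gives (C4), and Theorem \ref{suf} applies again.
\end{proof}

For $p=\frac34,\frac56,\dots$ we thus obtain families carried by a lattice, one for each regular polygon with an even number of sides. For rational $p>1$ we obtain absolutely continuous families. In both cases $(1+m^2)^p/\lambda$ is a variance function for every large real $\lambda$.

\end{document}
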